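# On the Value of Batteries in Federated Learning with Energy Harvesting Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much faster can $M$ energy harvesting (EH) clients learn a model if each can store $B$ units of energy? We answer this question for smooth strongly convex losses with non-IID data, exact local gradients and arbitrary Bernoulli arrival rates. For large, well-conditioned systems in which energy is the bottleneck, we determine the optimal exponent of linear convergence, including its leading constant. With a common arrival rate $\lambda$, the exponent is $\lambda B/\ln 2$ for $1\ll B\ll\ln M$, and it saturates at $\lambda\ln M$ along an explicit curve. The converse covers all randomized first-order algorithms, all causal schedulers and any number of local steps. We also show that the longest-energy-queue scheduler has exponent $O(\lambda)$ even with infinite batteries.

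## 1. Introduction

Federated learning (FL) on devices powered by ambient energy must cope with clients that are often unable to participate. Shen, Yang and Xu [1] modeled this in their energy harvesting federated learning (EHFL) framework, where each client keeps its randomly arriving energy in a battery of capacity $E_{\max}$. For IID data, their bounds favor a steady number of participants, which they obtain from the *Myopic* longest-queue scheduler of [2] with $E_{\max}=\infty$. The capacity does not enter their bounds, and they leave non-IID data to future work.

This paper asks what the battery is worth: how does the best possible speed of learning depend on $E_{\max}$? Other work on EH clients analyzes or tests particular methods [3, 4, 5]. Lower bounds are known when participation or computing power is given exogenously [6, 7], but in those models an unused opportunity cannot be saved for later. The closest optimization result is due to Hannah et al. [8]. They show that, with unrestricted access to the components, one pass over a well-conditioned sum of $M$ functions can reduce the error by a power of $M$, and that this is order-optimal among oblivious linear iterative methods. The closest scheduling results concern the age of information of a single EH sensor, where battery-dependent thresholds are optimal [9, 10]. To our knowledge, no earlier result determines the optimal learning speed as a function of the battery capacity.

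The difficulty is that non-IID clients cannot replace one another. In a large population, some clients are always in a long energy drought, and the server's information about them is going stale. A causal scheduler must ration their stored energy without knowing how long the drought will last. Moreover, the staleness that can be tolerated at one client depends on how many other clients are stale.

In this paper, we show that while a group of $m$ clients stays silent, the squared error can be reduced by a factor of roughly $M^2/m$, and in the worst case by no more. We combine this with a large deviation analysis of the energy queues to obtain matching achievability and converse theorems. The resulting scheduler keeps polling the clients that are running out of energy. Myopic stops polling exactly these clients, and loses a factor of order $\ln M$ or more.

## 2. The EHFL Framework

**Federated learning model.** The goal is to find the minimizer $x^*$ of
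$$f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad x\in\mathbb R^d ,$$
where $f_i$ is the loss on the dataset of client $i$. In round $t=1,\dots,T$, the server selects a set $\mathcal N_t\subseteq[M]$. Each $i\in\mathcal N_t$ evaluates $(f_i,\nabla f_i)$ at up to $K$ points and returns the results at the end of the round. After round $T$, the server outputs $\hat x_T$.

All decisions may be randomized, and may depend on the system parameters and on all energy arrivals and evaluations of earlier rounds. A client's query may also depend on its own earlier evaluations in the same round. No linear-span condition is imposed.

**Energy harvesting model.** We use the model of [1] and write $B=E_{\max}\in\mathbb N\cup\{\infty\}$. The arrivals $A_i(t)$ are independent Bernoulli variables with means $\lambda_i$, sorted so that $0<\lambda_1\le\dots\le\lambda_M$. The energy queues start empty and evolve as
$$E_i(t+1)=\min\{E_i(t)-\mathbf 1\{i\in\mathcal N_t\}+A_i(t),\,B\}. \tag{1}$$
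A client can be selected only if $E_i(t)\ge1$.

## 3. Convergence Analysis for EHFL

We first give an exponent that is achievable with one gradient per participation. We then show that no algorithm does better, however many local steps it takes, and finally turn to the scheduler. All proofs are in the Appendix. We write $\ell=\ln M$ throughout.

### 3.1 Parallel gradients: $K=1$

#### 3.1.1 Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$, and $\|x^*\|\le1$.

No similarity between clients is assumed. An exponent $R$ is *achievable* if some algorithm satisfies
$$\lim_{T\to\infty}\ \sup\ \mathbb P\big(\|\hat x_T-x^*\|^2>e^{-RT}\big)=0,$$
where the supremum is over all dimensions and all losses satisfying Assumption 1. Let $R^*$ be the supremum of the achievable exponents.

**Assumption 2.** We consider a sequence of systems with $M\to\infty$, $B\to\infty$ and $\kappa=M^{o(1)}$. The capacity may grow arbitrarily slowly or be infinite. The rates $\lambda_i$ and the number $K$ may vary arbitrarily.

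#### 3.1.2 Main result

Let $\varphi:(0,1)\to(0,\infty)$ be the inverse of the increasing function $b\mapsto b(1-e^{-1/b})$. For $k\in[M]$, define
$$r_k=\sup\Big\{0<r<\ln\frac{M^2}{k}:\ \int_{\ln(M^2/k)}^{\ln (M^2)}\varphi\Big(\frac rg\Big)\,dg\le B\Big\},\qquad R_0=\min_{k\in[M]}\lambda_kr_k . \tag{2}$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then, already with $K=1$,*
$$R^*\ge(1-o(1))\min\Big\{R_0,\ \frac1{2\sqrt\kappa}\Big\}.$$

**Remark 1.** The second term has the order of Nesterov's rate [11] for clients that are always powered. We call a system *energy-limited* if $R_0\le1/(2\sqrt\kappa)$.

**Remark 2.** Eqn. (2) has the following interpretation. To sustain exponent $R$, a group of $m$ clients must report once every $g/R$ rounds, where $g=\ln(M^2/m)$. At arrival rate $\lambda$, this uses a fraction $\rho=R/(\lambda g)$ of their harvest. At that load, every further $\varphi(\rho)$ units of storage reduce the number of depleted clients by a factor $e$. The integral is the storage needed to reduce the $k$ slowest clients to one in this way.

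### 3.2 Local updates: $K\ge1$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Then $R^*\le(1+o(1))R_0$ for every $K$. Hence, for energy-limited systems,*
$$R^*=(1+o(1))\,R_0 .$$

**Remark 3.** Suppose $\lambda_i=\lambda$ for all $i$. Since $r_k$ is nonincreasing in $k$, the minimum in (2) is at $k=M$. For energy-limited systems we obtain
$$R^*\sim\lambda\ln M\cdot F\Big(\frac B{\ln M}\Big),\qquad\text{where}\quad\int_1^2\varphi\Big(\frac{F(\beta)}s\Big)ds=\beta, \tag{3}$$
and $F(\infty)=1$. Because $\varphi(\rho)\sim\rho$ as $\rho\to0$, this gives
$$R^*\sim\frac{\lambda B}{\ln2}\quad(1\ll B\ll\ln M),\qquad\qquad R^*\sim\lambda\ln M\quad(B\gg\ln M).$$
In the first regime, doubling the battery helps exactly as much as doubling the harvesting rate.

**Remark 4.** The mean squared error hides this effect. With probability $(1-\lambda_1)^T$, client 1 never harvests anything, and its linear term alone can place $x^*$ at either of two opposite unit vectors. The worst-case mean squared error is therefore at least $(1-\lambda_1)^T$ for every $B$. This is why $R^*$ is defined through the error of a typical run.

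### 3.3 EH scheduler design

The scheduler behind Theorem 1 treats the clients separately. After each regular report, it sets the time of the next one according to that client's energy deficit. For all but a vanishing fraction of the clients, the interval grows from about $\ell/R$ with a full battery to about $2\ell/R$ with a nearly empty one. A client in a severe drought is thus still polled about half as often as a well-supplied client.

Myopic [1, 2] instead selects the $\Lambda=\sum_i\lambda_i$ longest energy queues in each round and activates those that are nonempty.

**Theorem 3.** *Suppose Assumption 1 holds, $B=\infty$, $\lambda_i=\lambda$ for all $i$, and $\Lambda=\lambda M$ is a positive integer. Let $M\to\infty$ with $\lambda\ln M\to0$. Under Myopic, with any causal tie-breaking, any $K$ and any learning rule, every achievable exponent is at most $(12+o(1))\lambda$.*

For fixed $\kappa$, the optimum in this setting is $(1+o(1))\lambda\ln M$. By Theorem 1, a well-scheduled battery of arbitrarily slowly growing size also outperforms Myopic with an infinite battery. This is consistent with [1], where the data are IID and only the number of participants matters.

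## 4. Numerical Results

Evaluating the integral in (3) gives the capacity needed to reach a given fraction of the infinite-battery exponent.

| Fraction $F$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $B/\ln M$ | 0.07 | 0.17 | 0.38 | 0.73 | 1.22 |

These are large-system limits. We have not run training experiments, and the $o(1)$ terms need not be small for moderate $M$.

## 5. Conclusions

We have determined, to leading order, the optimal convergence exponent of energy-limited EHFL with non-IID data, as a function of the battery capacity and all arrival rates. With equal rates, storage gives a linear speedup until $B$ is of order $\ln M$, provided that the scheduler keeps polling clients in a drought. The exact constant for bounded $B$, condition numbers that grow polynomially in $M$, and noisy gradients are not covered.

## References

[1] C. Shen, J. Yang and J. Xu, "On federated learning with energy harvesting clients," arXiv:2202.06105, 2022.

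[2] J. Yang, X. Wu and J. Wu, "Optimal scheduling of collaborative sensing in energy harvesting sensor networks," *IEEE J. Sel. Areas Commun.*, 2015.

[3] B. Güler and A. Yener, "Energy-harvesting distributed machine learning," arXiv:2102.05639, 2021.

[4] K. Zhang, X. Cao and K. B. Letaief, "Decentralized federated learning with energy harvesting devices," arXiv:2602.14051, 2026.

[5] S. Jahanbazi, M. Ashraf, R. D. Souza and O. L. A. López, "EH-FedSAG: Variance-reduced federated learning with energy-aware participation in energy-harvesting IoT," arXiv:2606.18758, 2026.

[6] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171, 2024.

[7] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[8] R. Hannah, Y. Liu, D. O'Connor and W. Yin, "Breaking the span assumption yields fast finite-sum minimization," arXiv:1805.07786, 2018.

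[9] A. Arafa, J. Yang, S. Ulukus and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271, 2018.

[10] B. T. Bacinoglu, Y. Sun, E. Uysal and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[13] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NeurIPS*, 2014.

[14] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[15] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

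[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

## Appendix A. Proof of Theorem 1

We begin with facts that are also used in Appendix B. The ratio $\varphi(\rho)/\rho=1/(1-e^{-1/\varphi(\rho)})$ is increasing and at least one. Hence
$$\varphi(\rho)\ge\rho,\qquad\varphi(c\rho)\le c\,\varphi(\rho)\quad(0<c\le1). \tag{4}$$
Since $\varphi(1/2)<1$, we have $\varphi(r/g)\le2r/\ell$ whenever $r\le\ell/2$ and $g\ge\ell$. Together with (4), this gives
$$\tfrac12\min\{B,\ell\}\le r_k\le2\ell,\qquad r_k\ln k\le2\ell B. \tag{5}$$

Fix an integer $J\ge10$ and put $\delta=1/J$. Inequalities are claimed for $M$ and $B$ large enough, given $\delta$. For a given $k$, let
$$g_j=\ln(M^2/k)+j\delta\ln k\quad(0\le j\le J),\qquad\text{so that}\quad\ell\le g_j\le g_{j+1}\le(1+\delta)g_j . \tag{6}$$

**The learning rule.** We use Nesterov's method [11] with a stored-gradient estimator of the SVRG/SAGA type [12, 13]. Put $\alpha=1/\sqrt\kappa$, $\eta=\alpha/2$ and $p=M^{-\delta}$. Starting from $x_0=z_0$, step $n$ computes
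$$y_n=\frac{x_n+\alpha z_n}{1+\alpha},\qquad x_{n+1}=y_n-\frac{G_n}L,\qquad z_{n+1}=(1-\alpha)z_n+\alpha y_n-\frac\alpha\mu G_n .$$

A client reports $\nabla f_i(y_n)$ if it is *refreshed* or *probed* at step $n$. All clients are refreshed at step $0$, and $\pi_i(n)\le n$ is the step of the latest refresh of client $i$. The probed set $\mathcal P_n$ contains each client independently with probability $p$. The estimator is
$$G_n=\frac1M\sum_i\nabla f_i(y_{\pi_i(n)})+\frac1{pM}\sum_{i\in\mathcal P_n}\big(\nabla f_i(y_n)-\nabla f_i(y_{\pi_i(n)})\big).$$

**Lemma 1.** *If a deterministic refresh schedule satisfies*
$$\sum_ie^{\eta(n-\pi_i(n))}\le\frac{\eta pM^2}{8\kappa}\qquad(0\le n<N), \tag{7}$$
*then $\mathbb E\|x_N-x^*\|^2\le Q\|x_0-x^*\|^2$, where $Q=2\kappa e^{-\eta N}$.*

**Proof:** Let $V_n=f(x_n)-f(x^*)+\frac\mu2\|z_n-x^*\|^2$. Each of $x_n,z_n,y_n$ has squared distance at most $2V_n/\mu$ from $x^*$. Given the past, $G_n$ has mean $\nabla:=\nabla f(y_n)$ and variance
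$$\sigma^2\le\frac{L^2}{pM^2}\sum_i\|y_n-y_{\pi_i(n)}\|^2\le\frac{4L\kappa}{pM^2}\sum_i\big(V_n+V_{\pi_i(n)}\big).$$
Put $w=(1-\alpha)z_n+\alpha y_n$. Conditionally on the past,
$$\mathbb Ef(x_{n+1})\le f(y_n)-\frac{\|\nabla\|^2-\sigma^2}{2L},$$
$$\frac\mu2\mathbb E\|z_{n+1}-x^*\|^2=\frac\mu2\|w-x^*\|^2-\alpha\langle\nabla,w-x^*\rangle+\frac{\|\nabla\|^2+\sigma^2}{2L}.$$
Since $\alpha(w-x^*)=\alpha(y_n-x^*)+(1-\alpha)(y_n-x_n)$, strong convexity gives
$$f(y_n)-\alpha\langle\nabla,w-x^*\rangle\le(1-\alpha)f(x_n)+\alpha f(x^*)-\frac{\alpha\mu}2\|y_n-x^*\|^2 .$$
Combining these three relations and using convexity of $\|\cdot\|^2$ at $w-x^*$ yields
$$\mathbb E[V_{n+1}\mid\text{past}]\le(1-2\eta)V_n+\sigma^2/L .$$
If $\mathbb EV_m\le e^{-\eta m}V_0$ for all $m\le n$, then (7) gives $\mathbb EV_{n+1}\le(1-\eta)e^{-\eta n}V_0\le e^{-\eta(n+1)}V_0$. The lemma follows by induction, since $V_0\le L\|x_0-x^*\|^2$. ∎

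**The scheduler.** Set
$$\bar R=\min\{R_0,\eta\},\qquad R=(1-6\delta)\bar R,\qquad\bar B=\min\{B,\lceil\ell^2\rceil\},$$
$$N=\lceil\ell\bar B^2/\eta\rceil,\qquad T_0=\lceil16\ell\bar B/\bar R\rceil .$$
An epoch consists of $T_0$ idle rounds followed by $\lceil N\eta/R\rceil$ learning rounds, numbered from zero. Step $n<N$ takes place in learning round $\lfloor n\eta/R\rfloor$. These rounds are distinct because $R\le\eta$.

For client $k$ and $0\le j<J$, define
$$\rho_j=\frac{(1-\delta)r_k}{g_{j+1}},\qquad b_j=\varphi(\rho_j),\qquad B_j=\Big\lceil b_j\big((1+\tfrac\delta2)\,\delta\ln k+\sqrt{\bar B}\big)\Big\rceil .$$
Let $H_j=\sum_{m<j}B_m$. *Zone* $j$ is $[H_j,H_{j+1})$ for $j<J$, and zone $J$ is $[H_J,\infty)$.

By monotone convergence, the integral in (2) is at most $B$ at $r=r_k$. Comparing it with a lower Riemann sum and using (4) gives $\delta\ln k\sum_jb_j\le(1-\delta)B$. As $b_j\le\varphi(1-\delta)$, the left side is also at most $(1-\delta)\ell^2$. Therefore
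$$H_J\le(1-\tfrac\delta2)\bar B+J\big(\varphi(1-\delta)\sqrt{\bar B}+1\big)\le\bar B-2J-1. \tag{8}$$

Number the client's refreshes $m=0,1,\dots$. Let $X_m$ be its harvest from the round of refresh $m$ up to, but excluding, the round of refresh $m+1$. Its *deficit* is
$$D_0=0,\qquad D_{m+1}=(D_m+1-X_m)^+ .$$
If $D_m$ is in zone $j$, refresh $m+1$ is scheduled $\lfloor(1-3\delta)g_j/\eta\rfloor$ steps after refresh $m$. This schedule depends only on the arrivals.

**Large deficits are rare.** By (6), a gap in zone $j<J$ lasts at least
$$\frac{(1-3\delta)g_j-1}R\ge\frac{(1-5\delta)g_{j+1}}R$$
rounds. Since $\lambda_k\ge\bar R/r_k$, the binomial variable $X_m$ then has conditional mean at least $1/\rho_j$. Hence
$$\mathbb E\big[e^{(1-X_m)/b_j}\mid\text{past}\big]\le\exp\Big(\frac1{b_j}-\frac{1-e^{-1/b_j}}{\rho_j}\Big)=1. \tag{9}$$

Every gap has at least $\ell/(2\eta)$ steps, so all refreshes in the epoch have index below $m_0=2\bar B^2$. Continue the recursion beyond the epoch if necessary, and let $\mathcal A_{k,j}$ be the event that $D_m\ge H_j$ for some $m\le m_0$.

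The deficit rises by at most one at a time. On $\mathcal A_{k,j+1}$ there is therefore an $m<m_0$ with $D_m=H_j$, after which the deficit stays above $H_j$ until it reaches $H_{j+1}$. Along this stretch the increments $1-X$ sum to $B_j$. For each $m$, (9) and the maximal inequality for nonnegative supermartingales bound the conditional probability of such a stretch by $e^{-B_j/b_j}$. Thus $\mathbb P(\mathcal A_{k,j+1})\le m_0e^{-B_j/b_j}\,\mathbb P(\mathcal A_{k,j})$, and so
$$\mathbb P(\mathcal A_{k,j})\le\gamma^j\,k^{-(1+\delta/2)j\delta},\qquad\gamma=m_0e^{-\sqrt{\bar B}}=o(1). \tag{10}$$

**Good epochs.** Call an epoch *good* if the following four conditions hold. Each fails with probability $o(1)$.

1. *Every client harvests at least $\bar B$ units in the idle rounds.* By (5), $r_k(\bar B+\ln k)\le4\ell\bar B$, so $\lambda_kT_0\ge4(\bar B+\ln k)$. By a Chernoff bound, client $k$ fails with probability at most $e^{\bar B-(1-1/e)\lambda_kT_0}\le e^{-\bar B}k^{-2}$.

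2. *No refresh in the epoch has its deficit in zone $J$.* By (10), this fails with probability at most $\gamma\sum_kk^{-1-\delta/2}$.

3. *Every client is probed fewer than $2J$ times.* Since $N=M^{o(1)}$, this fails with probability at most $M(Np)^{2J}=M^{-1+o(1)}$.

4. *Eqn. (7) holds.* For all $n<N$,
$$e^{\eta(n-\pi_k(n))}\le M^{-3\delta}\sum_{j=0}^Je^{g_j}\mathbf 1\{\mathcal A_{k,j}\}.$$
By (10), the right side has mean at most $(J+1)M^{2-3\delta}/k$. The sum of these means over $k$ is $o(\eta pM^2/\kappa)$, so Markov's inequality applies.

Compare (1) with the recursion for $D_m$. Under condition 1, a client's energy at refresh $m$ is at least $\bar B-D_m$ minus the number of its earlier probes in the epoch. By (8), every scheduled report in a good epoch is therefore feasible. If a report is ever infeasible, the server idles for the rest of the epoch.

Each epoch starts from the current model, initially $0$. The server adopts $x_N$ if the epoch is good and keeps the old model otherwise. Goodness depends only on the arrivals and probe draws of that epoch, so it is IID across epochs and does not depend on the losses.

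**The exponent.** Let $x^{(s)}$ be the model after $s$ epochs, and let $S_s$ be the number of good epochs among them. Condition on the arrivals and apply Lemma 1 to the run that ignores the energy constraint. This run coincides with the actual one in a good epoch. It follows that $U_s=Q^{-S_s}\|x^{(s)}-x^*\|^2$ satisfies $\mathbb E[U_s\mid\text{past}]\le2U_{s-1}$, with good and bad epochs each contributing at most $U_{s-1}$.

Hence $\|x^{(s)}-x^*\|^2\le3^sQ^{S_s}$ with probability at least $1-(2/3)^s$. By the law of large numbers,
$$R^*\ge\frac{\mathbb P(\text{good})\,(\eta N-\ln(2\kappa))-\ln3}{T_0+\lceil N\eta/R\rceil}=(1-o(1))(1-6\delta)\bar R .$$
Letting $\delta\to0$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We first reduce learning to a property of the schedule. The construction uses an alternating chain as in [14], and random directions hidden in flat regions as in [15, 16]. The additional ingredient is a gate that responds to the total squared size of all unknown directions, over all clients and levels.

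**Lemma 2.** *There are an absolute constant $C\ge1$ and numbers $0=Y_0\le Y_1\le\cdots$, with $Y_t$ a function of $\mathcal N_1,\dots,\mathcal N_t$, such that for $M\ge2$:*

*(a) $Y_t-Y_{t-1}\le C$.*

*(b) For $s<t$, at most $CM^2e^{-(Y_t-Y_s)}$ clients miss every round in $(s,t]$.*

*(c) For all $T$ and $K$, there are random losses satisfying Assumption 1, independent of the arrivals, on which every algorithm has $\|\hat x_T-x^*\|^2\ge e^{-Y_T}/C$ with probability at least $1-1/T$.*

**Proof:** *The losses.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Let $\epsilon\le1/3$ be a small absolute constant and $q=\epsilon/3$.

For each level $n=0,\dots,2T$, create $M$ *private keys*, one owned by each client, and one *shared key*, owned by all clients $i\equiv n\pmod2$. A key $\omega$ of level $n$ with owner set $O_\omega$ has size $a_\omega=\epsilon q^n|O_\omega|/M$. In particular, a shared key has $a_\omega\ge q^{n+1}$.

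Give each key its own block of $d_0$ coordinates and an independent uniform unit vector $v_\omega$ in that block. With $\xi_\omega=\langle v_\omega,x\rangle$, define
$$\Phi=\sum_\omega a_\omega^2\,\chi(2\xi_\omega/a_\omega)^2,\qquad\chi_n=\chi(\Phi/q^{2n}),\qquad P_{i,n}=\sum_{\substack{\omega\text{ of level }n\\ i\in O_\omega}}q^n\xi_\omega\,\chi(\xi_\omega^2/q^{2n}),$$
$$f_i(x)=\frac{3\mu}2\Big[\frac12\|x\|^2-\epsilon\,\chi(\|x\|^2)\sum_n\chi_nP_{i,n}\Big]. \tag{11}$$

*Regularity.* Here the implied constants depend only on $\chi$. The $v_\omega$ are orthonormal, so $\|\nabla\Phi\|^2=O(\Phi)$ and $\|\nabla^2\Phi\|=O(1)$. The derivatives of $\chi_n$ vanish unless $q^{2n}/2<\Phi<q^{2n}$, which holds for at most one $n$. For that $n$, we have $\|\nabla\chi_n\|=O(q^{-n})$ and $\|\nabla^2\chi_n\|=O(1)$.

Each $P_{i,n}$ has at most two terms, so $|P_{i,n}|=O(q^{2n})$ and $\|\nabla P_{i,n}\|=O(q^n)$. The matrix $\sum_n\chi_n\nabla^2P_{i,n}$ is diagonal in the directions $v_\omega$, with entries $O(1)$. Hence $\sum_n\chi_nP_{i,n}$ and its first two derivatives are $O(1)$, and this remains true after multiplying by $\chi(\|x\|^2)$. For small enough $\epsilon$, we get $\mu I\preceq\nabla^2f_i\preceq2\mu I$.

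The point $\sum_\omega a_\omega v_\omega$ has squared norm at most $3\epsilon^2<1/2$. Near it, $\Phi=0$ and $f=\frac{3\mu}2[\frac12\|x\|^2-\sum_\omega a_\omega\xi_\omega]$. This point is therefore $x^*$, and Assumption 1 holds.

*The progress variable.* Start from $h_0=h_0^i=0$. Set $h_t=h_{t-1}+2$ if
$$\sum_{i\notin\mathcal N_t}\big(\epsilon q^{h^i_{t-1}}/M\big)^2\le q^{2h_{t-1}}, \tag{12}$$
and $h_t=h_{t-1}$ otherwise. Set $h^i_t=h_t$ for $i\in\mathcal N_t$, and $h^i_t=h^i_{t-1}$ for the other clients. Let $Y_t=2h_t\ln(1/q)$.

Part (a) is immediate, and so is (b) when $h_t=h_s$. Otherwise, suppose $m$ clients miss every round in $(s,t]$, and apply (12) at the last increase in this interval. This gives $m\epsilon^2q^{2h_s}/M^2\le q^{2h_t-4}$, which proves (b).

*What a query reveals.* Let $\mathcal K_t$ consist of the shared keys of level below $h_t$ and, for each $i$, the private keys of client $i$ of level below $h^i_t$. For $i\in\mathcal N_t$, let $\mathcal K_{t,i}$ consist of $\mathcal K_{t-1}$ and all keys of level below $h_t$ that $i$ owns. Then $\mathcal K_{t-1}\subseteq\mathcal K_{t,i}\subseteq\mathcal K_t$. Consider the open set of points with
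$$|\xi_\omega|<a_\omega/4\qquad\text{for all }\omega\notin\mathcal K_{t,i}. \tag{13}$$
On this set, each $\omega\notin\mathcal K_{t,i}$ contributes exactly $a_\omega^2$ to $\Phi$. It follows that $\Phi\ge q^{2h_t}$ there:

- If (12) holds, the shared keys of levels $h_t-2$ and $h_t-1$ are outside $\mathcal K_{t-1}$, and client $i$ owns only one of them. The other has size at least $q^{h_t}$.
- If (12) fails, the private keys of level $h^{i'}_{t-1}$ of the clients $i'\notin\mathcal N_t$ together contribute more than $q^{2h_t}$.

Thus $\chi_n=0$ for all $n\ge h_t$ on the set (13). Let $\tilde f_{t,i}$ be obtained from (11) by replacing $\xi_\omega$ with $0$ for all $\omega\notin\mathcal K_{t,i}$. The functions $f_i$ and $\tilde f_{t,i}$ have the same value and gradient on (13), and also wherever $\|x\|\ge1$.

Now run the algorithm with all queries answered by $\tilde f_{t,i}$. Fix one of the $MKT$ query slots and a key $\omega$, and condition on all randomness except $v_\omega$. If $\omega\notin\mathcal K_{t,i}$, nothing that the querying client has seen depends on $v_\omega$, and so neither does its query $x$. By Chebyshev's inequality,
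$$\mathbb P\big(\omega\notin\mathcal K_{t,i},\ \|x\|\le1,\ |\xi_\omega|\ge a_\omega/4\big)\le\frac{16}{d_0a_\omega^2}.$$
We may assume $\|\hat x_T\|\le1$, since projection onto the unit ball does not increase the error. The same bound then holds for $\hat x_T$, with $\mathcal K_T$ in place of $\mathcal K_{t,i}$.

Choose $d_0$ so large that the union of these finitely many events has probability at most $1/T$. Outside the union, the modified run equals the true run, by induction over the queries. The shared key of level $h_T$ is not in $\mathcal K_T$, so $\|\hat x_T-x^*\|\ge\frac34q^{h_T+1}$. This proves (c). ∎

If an algorithm achieves exponent $R$, part (c) gives $\mathbb P(Y_T\ge RT-\ln C)\to1$ on these losses. Since $Y_T\ge0$,
$$R\le\liminf_{T\to\infty}\mathbb EY_T/T. \tag{14}$$

The next lemma is deterministic. It converts progress into energy consumption.

**Lemma 3.** *Let $M$ be large enough, given $\delta$. For all $s<t$ and every nonempty $S\subseteq[M]$, at least half of the clients in $S$ participate in at least*
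$$(1-\delta)\frac{Y_t-Y_s}{\ln(M^2/|S|)}-1$$
*rounds of $(s,t]$.*

**Proof:** Let $g=\ln\big(4CM^2/(\delta|S|)\big)$. By Lemma 2(a), the interval contains $n\ge(Y_t-Y_s)/(g+C)-1$ disjoint blocks on each of which $Y$ gains at least $g$. By Lemma 2(b), each block is missed by at most $\delta|S|/4$ clients. Hence at least half of $S$ miss at most $\delta n/2$ blocks. The claim follows because $g+C=\ln(M^2/|S|)+O_\delta(1)$ and $\ln(M^2/|S|)\ge\ell$. ∎

We now bound the right side of (14). It is at most $C$, so we may assume $R_0\le C$. Let $k$ attain the minimum in (2), and put
$$\lambda=\lambda_k,\qquad u=\ln k,\qquad r=(1+\delta)r_k .$$
By (5), $\lambda\to0$. We again use the grid (6).

**Case 1: $r>(1-\delta)g_0$.** Lemma 3 with $S=[k]$ gives
$$(1-\delta)\frac{Y_T}{g_0}-1\le\max_{i\le k}\sum_{t\le T}A_i(t).$$
The right side has mean $\lambda T+o(T)$ as $T\to\infty$. Thus $R\le\lambda g_0/(1-\delta)\le\lambda r/(1-\delta)^2$.

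**Case 2: $r\le(1-\delta)g_0$.** Now $r_k<g_0$, so $B$ is finite and the integral in (2) equals $B$ at $r_k$. For $1\le j\le J$, put
$$\rho_j=r/g_j,\qquad b_j=\varphi(\rho_j),\qquad\zeta_j=e^{-1/b_j}.$$
By (6), $r_k/g\le\rho_j$ on $[g_{j-1},g_j]$. Therefore
$$B\le\delta u\sum_jb_j\le u\,\varphi(1-\delta), \tag{15}$$
and in particular $u\to\infty$.

Let $I(\zeta)=1-\zeta+\zeta\ln\zeta$. Then $b_jI(\zeta_j)=\rho_j-\zeta_j$, and $I(\zeta_j)$ lies between a positive constant depending only on $\delta$ and $1$. Define
$$w_j=\Big\lceil\frac{(1-\delta)\delta u}{\lambda I(\zeta_j)}\Big\rceil,\qquad\nu_j=\lambda w_j,\qquad W=\sum_jw_j,\qquad\Gamma=\sum_j\frac{w_j}{g_j}.$$
We have $\nu_j=\Theta_\delta(u)$ and, by (15),
$$\lambda r\Gamma-\sum_j\nu_j\zeta_j=\sum_j\nu_jb_jI(\zeta_j)\ge(1-\delta)B. \tag{16}$$

*Droughts.* Fix a window $(s,s+W]\subseteq(0,T]$ and divide it into consecutive stages of lengths $w_1,\dots,w_J$. Let $\Delta_j$ be the gain of $Y$ in stage $j$, and put $Z_s=\sum_j\Delta_j/g_j$.

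Call a client *poor* in stage $j$ if it harvests at most $\nu_j\zeta_j$ units there. Let $n=\lfloor\nu_j\zeta_j\rfloor$, so that $n\le\lambda w_j$. Each client $i\le k$ is poor with probability at least
$$\binom{w_j}n\lambda^n(1-\lambda)^{w_j-n}\ge\frac{\nu_j^n}{n!}(1-\lambda)^{w_j}=e^{-\nu_jI(\zeta_j)+o(u)}\ge e^{-\delta u+\delta^2u/2}.$$
The equality uses Stirling's formula, $\lambda\to0$, and the uniform continuity of $I$ on $[0,1]$.

*A client that is poor and busy in every stage.* Start with $S_0=[k]$. Suppose that $S_{j-1}$ is determined by the end of stage $j-1$ and has at least $ke^{-(j-1)\delta u}$ members. Let $S_j'$ consist of its members that are poor in stage $j$.

The arrivals in stage $j$ are independent of $S_{j-1}$, because the scheduler is causal. Given the past, $|S_j'|$ is thus a sum of independent indicators with mean at least $ke^{-j\delta u}e^{\delta^2u/2}\ge e^{\delta^2u/2}$. By Chebyshev's inequality, except with probability $4e^{-\delta^2u/2}$,
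$$|S_j'|\ge2ke^{-j\delta u}=2M^2e^{-g_j}.$$
In that event, let $S_j$ consist of the members of $S_j'$ that participate at least $(1-\delta)\Delta_j/g_j-1$ times in stage $j$. Lemma 3 gives $|S_j|\ge ke^{-j\delta u}$, so the construction continues.

Except with probability $4Je^{-\delta^2u/2}$, the set $S_J$ is therefore nonempty. Any of its members starts the window with at most $B$ units and harvests at most $\sum_j\nu_j\zeta_j$ units. By (16),
$$(1-\delta)Z_s-J\le B+\sum_j\nu_j\zeta_j\le\frac{\lambda r\Gamma}{1-\delta}.$$

To control the exceptional event, apply Lemma 3 with $S=\{1\}$. It always gives $Z_s\le3(1+B+X)$, where $X$ is the harvest of client 1 in the window. By (15) and $\lambda_1\le\lambda$, we have $\mathbb EZ_s^2=O_\delta(u^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbb EZ_s$. Since $\lambda r\Gamma\ge(1-\delta)B\to\infty$,
$$\mathbb EZ_s\le(1+o(1))\frac{\lambda r\Gamma}{(1-\delta)^2}, \tag{17}$$
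uniformly in $s$, $T$ and the algorithm.

*Averaging over windows.* As $s$ ranges over $0,\dots,T-W$, each round in $(W,T-W]$ belongs to stage $j$ of exactly $w_j$ windows. Hence $\sum_sZ_s\ge\Gamma(Y_T-2CW)$. With (14) and (17), this gives $R\le(1+o(1))\lambda r/(1-\delta)^2$.

In both cases, $R^*\le(1+o(1))\frac{1+\delta}{(1-\delta)^2}R_0$. Letting $\delta\to0$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3

We use (14) again. Fix a window of $w=\lfloor\ell/(3\lambda)\rfloor$ rounds. Let $S$ consist of the $\lceil\sqrt M\rceil$ clients with the shortest queues at its start, and let $\bar E$ be the largest of their queue lengths. With probability $1-O(\ell/M)$, the following three events all occur in the window.

1. *Some client in $S$ harvests nothing.* Each does so independently with probability $(1-\lambda)^w=M^{-1/3+o(1)}$.

2. *No client harvests more than $3\ell$ units.* By a Chernoff bound, this fails with probability at most $M(e/9)^{3\ell}\le M^{-2}$.

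3. *The total stored energy never falls $M/2$ or more below its initial value.* Nothing overflows, and at most $\Lambda$ units are spent per round. The arrivals of one round have mean $\Lambda$ and variance at most $\Lambda$. Kolmogorov's inequality bounds the failure probability by $4w\Lambda/M^2=O(\ell/M)$.

Assume these events, and suppose that in some round of the window fewer than $\Lambda$ queues have length at least $\bar E$. Then at least $M-|S|-\Lambda$ clients have a net loss of one unit or more, while each of the others has gained at most $3\ell$. The total stored energy has changed by at most
$$-M+(3\ell+1)(|S|+\Lambda)=-M+o(M),$$
which contradicts event 3.

Throughout the window, Myopic therefore selects only queues of length at least $\bar E$. The client in event 1 starts with at most $\bar E$ units, so it participates at most once. Lemma 3, applied to this client alone, shows that $Y$ gains at most $4\ell/(1-\delta)$ in the window.

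On every outcome, some client participates at most $\Lambda w/M\le\ell/3$ times, so by Lemma 3 the gain is always $O(\ell^2)$. The expected gain per window is thus at most $4\ell/(1-\delta)+o(1)$. Summing over consecutive windows and using (14) gives
$$R\le(1+o(1))\frac{12\lambda}{1-\delta}.$$
Letting $\delta\to0$ proves the theorem. ∎
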